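\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Exp}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Linear Convergence for Mini-Batch\\
Projected Semi-Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu and Tak\'a\v{c}
that mini-batch projected semi-stochastic gradient descent (PS2GD) converges
linearly on a polytope without strong convexity of the objective. We measure
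the distance from the inner iterates to a point between the current snapshot
and a minimizer. The variance bound then cancels against the linear model of
the objective, and an epoch becomes a single telescoping sum. The argument
covers the whole stepsize range of the original theorem, gives a smaller
contraction factor, and yields linear convergence for every epoch length.
The required growth inequality is proved directly, without quoting Hoffman's
bound or describing the optimal set.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min_{w\in\W}F(w),\qquad
F(w)=g(Aw)+q^Tw=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where $A\in\R^{n\times d}$, $q\in\R^d$ and $n\ge2$. Norms are Euclidean and
$[n]=\{1,\dots,n\}$. The assumptions are those of Liu and
Tak\'a\v{c}~\cite{LT}.

\begin{assumption}\label{a1}
Each $f_i:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
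\end{assumption}

\begin{assumption}\label{a2}
The domain of $g$ is open, $g$ is continuously differentiable, and for some
$\mu>0$ and all $z,z'$ in the domain,
\[
g(z')\ge g(z)+\nabla g(z)^T(z'-z)+\tfrac\mu2\|z'-z\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a3}
The set $\W=\{w\in\R^d:Cw\le c\}$, with $C\in\R^{m\times d}$ and $c\in\R^m$,
is nonempty and compact.
\end{assumption}

We write $F_*$ for the optimal value and $\W^*$ for the nonempty compact set
of minimizers.

\begin{remark}
Since $A$ may have a kernel, $F$ need not be strongly convex. Examples are
constrained least squares and the dual of the hinge-loss SVM. We use the
inequality of Assumption~\ref{a2} only for $z,z'\in A\W$, so constrained
logistic regression is covered too.
\end{remark}

\paragraph{Related Work}
PS2GD belongs to the family of SVRG~\cite{JZ} and S2GD~\cite{KR}. Xiao and
Zhang~\cite{XZ} analyzed the proximal version, and Kone\v{c}n\'y et
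al.~\cite{mS2GD} added mini-batches. Gong and Ye~\cite{GY} replaced strong
convexity by a growth inequality derived from Hoffman's bound~\cite{Hoffman};
see also \cite{WL,NNG}. The proof in~\cite{LT} combines these lines of work.
Fareed and Lodhi~\cite{FL} recently gave a compact version of the Xiao--Zhang
argument for single samples and a strongly convex objective. Their one-step
estimate assumes a stepsize of at most $1/(2L)$, whereas \cite{LT} allows
$1/L$ for large enough mini-batches.

The analyses in \cite{XZ,mS2GD,GY,LT,FL} share the following steps. They bound
the differences between component gradients at a feasible point and at a
minimizer. They split the variance through that minimizer, which puts the
objective gaps of the inner iterates on both sides of the recursion. After
summing, they realign the two sums and account for the end terms. Finally,
they absorb one sum into the other.

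Allen-Zhu~\cite[Lemma~2.4]{Katyusha} introduced a variance bound that involves
no minimizer. It contains an inner product of unknown sign, which he cancels by
changing the algorithm: his accelerated method pulls each query point toward
the snapshot, as does the method of~\cite{Varag}. Guarantees for arbitrary
epoch lengths were obtained for modified forms of SVRG in~\cite{Sebbouh}.

\paragraph{Our contributions}
We show that the same cancellation is available for the unmodified algorithm.
It suffices to move the \emph{comparison point in the proof} toward the
snapshot. The four steps listed above are then replaced by one identity for an
affine function, equation~\eqref{cancel}. Comparison with a point on the
segment to a minimizer is familiar for deterministic gradient
methods~\cite{Nes13}. We are not aware of its earlier use to cancel the SVRG
variance.

The other ingredients are known, and we prove all of them here. The variance
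bound is Allen-Zhu's, with the mini-batch factor of~\cite{mS2GD}. The
correlation between the noise and the next iterate is handled as in~\cite{XZ}.
For the growth inequality we use active constraints and compactness, an idea
that goes back to Hoffman~\cite{Hoffman}, and we estimate the linear term as
Gong and Ye~\cite{GY} do. Applying the compactness argument directly at the
nearest minimizer removes the need to describe $\W^*$ as a polyhedron.

\section{Projected Algorithms and PS2GD}

Let $\proj_\W$ be the Euclidean projection onto $\W$. Each epoch of PS2GD
computes the full gradient at a snapshot $w_k$ and uses it to correct the
sampled gradients in a random number of projected steps. All random choices in
Algorithm~\ref{alg} are independent.

\begin{algorithm}[H]
\caption{PS2GD \cite{LT}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0\in\W$, stepsize $h>0$, maximal epoch length
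$M\ge1$, mini-batch size $b\in[n]$
\For{$k=0,1,2,\dots$}
  \State Compute $\nabla F(w_k)$, set $y_{k,0}=w_k$, and draw $t_k$ uniformly
  from $[M]$
  \For{$t=0,\dots,t_k-1$}
    \State Draw $S$ uniformly among the subsets of $[n]$ of size $b$
    \State $G_{k,t}=\nabla F(w_k)
      +\frac1b\sum_{i\in S}\bigl(\nabla f_i(y_{k,t})-\nabla f_i(w_k)\bigr)$
    \State $y_{k,t+1}=\proj_\W(y_{k,t}-hG_{k,t})$
  \EndFor
  \State $w_{k+1}=y_{k,t_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

The mini-batch size enters the analysis only through\footnote{This is the
factor in the variance bound of \cite{LT}. In the statement of their Theorem~1
it is misprinted with $m$ in place of $n$.}
\[
\alpha=\alpha(b)=\frac{n-b}{b(n-1)} .
\]

\section{Complexity Result}

Part (ii) below is Theorem~1 of~\cite{LT}. Part (i) is the stronger statement
that the proof gives. The complete proof is in Appendix~\ref{app:proofs}.

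\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3} there is a finite $\beta>0$, independent
of $h$, $M$, $b$ and $w_0\in\W$, such that the following hold for
$0<h\le1/L$ and all $k\ge0$.
\begin{enumerate}
\item[(i)] For every $\tau$ with $2hL\alpha\le\tau\le1$,
\begin{equation}\label{newrate}
\Exp[F(w_k)-F_*]\le\rho_\tau^k\,[F(w_0)-F_*],\qquad
\rho_\tau=\tau+\frac{(1-\tau)^2\beta}{\mu hM}.
\end{equation}
\item[(ii)] If $4hL\alpha<1$, then
\begin{equation}\label{oldrate}
\Exp[F(w_k)-F_*]\le\rho^k\,[F(w_0)-F_*],\qquad
\rho=\frac{\beta+4\mu h^2L\alpha(M+1)}{\mu h(1-4hL\alpha)M}.
\end{equation}
\end{enumerate}
Any $\beta>0$ satisfying the growth inequality~\eqref{growth} may be used. If
$q$ lies in the row space of $A$, in particular if $q=0$, then $\beta$ can be
chosen to depend only on $A$ and $C$.
\end{theorem}

The hypotheses in \cite{LT} are $0<h\le\min\{1/(4L\alpha),1/L\}$ and $\rho<1$.
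They force $4hL\alpha<1$, since $\rho$ is undefined at equality. Thus (ii)
covers all the parameters admitted there.

\begin{remark}\label{rem:beta}
In \cite{LT}, $\beta$ is described as depending on the structure of $A$ and
$C$. For general $q$ it cannot depend on these matrices alone. Take $n=d=2$,
let both rows of $A$ be $(1,0)$, and set
\[
g(z)=\tfrac14\|z\|^2,\qquad q=(0,\varepsilon)^T,\qquad
\W=[0,1]^2,\qquad f_1=f_2=F,
\]
so that $L=1$ and $\mu=1/2$. Let $b=1$, $h=1/10$ and $w_0=(0,1)^T$. Since
$\rho\to2/3$ as $M\to\infty$, a $\beta$ independent of $\varepsilon$ would give
an $M$ and a $\rho<1$ valid for all $\varepsilon>0$. But for
$\varepsilon\le1/(hM)$ we have $y_{0,t}=(0,1-th\varepsilon)^T$, and so
\[
\frac{\Exp[F(w_1)-F_*]}{F(w_0)-F_*}=1-\frac{h\varepsilon(M+1)}2
\longrightarrow1\qquad(\varepsilon\to0).
\]
The discrepancy arises because the description of $\W^*$ in~\cite{LT} omits the
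equation fixing $q^Tw$, which is present in~\cite{GY}. The example also shows
that the starting point must be feasible, as the proof in~\cite{LT} implicitly
assumes: $w_0=(0,-1)^T$ makes the bound in~\eqref{oldrate} negative.
\end{remark}

The freedom in $\tau$ removes the requirement that $M$ be large.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, suppose that $4hL\alpha\le1$. Then, for
every $M\ge1$,
\[
\Exp[F(w_k)-F_*]\le
\Bigl(1-\frac14\min\Bigl\{1,\frac{\mu hM}{\beta}\Bigr\}\Bigr)^k[F(w_0)-F_*].
\]
\end{corollary}

\section{Conclusion}

The convergence of PS2GD follows from one inequality for an epoch and one
growth inequality. With the comparison point moved toward the snapshot, the
first needs no optimality condition and no absorption of variance terms, and
it holds on any closed convex set. The polyhedral constraints and the form
$g(Aw)+q^Tw$ are needed only for the second.

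\appendix

\section{Technical Results}

We use two textbook facts. First, a convex $f:\R^d\to\R$ with an $L$-Lipschitz
gradient, such as $f_i$ or $F$, satisfies \cite[Theorem~2.1.5]{Nes04}
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla f(z)-\nabla f(y)\|^2
\le f(z)-f(y)-\nabla f(y)^T(z-y)\le\frac L2\|z-y\|^2 .
\end{equation}
(The upper bound follows by integration. Applied to the middle expression
$\phi(z)\ge0$, it gives
$0\le\phi(z-\nabla\phi(z)/L)\le\phi(z)-\|\nabla\phi(z)\|^2/(2L)$, which is the
lower bound.) Second, the optimality condition for the projection is
\begin{equation}\label{proj}
(z-\proj_\W z)^T(x-\proj_\W z)\le0\qquad(z\in\R^d,\ x\in\W).
\end{equation}
Adding two instances gives
$\|\proj_\W z-\proj_\W z'\|^2\le(z-z')^T(\proj_\W z-\proj_\W z')$, so
$\proj_\W$ is $1$-Lipschitz.

\begin{lemma}[One Epoch]\label{lem:epoch}
Let Assumption~\ref{a1} hold, let $\W$ be closed and convex, and let
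$0<h\le1/L$ and $2hL\alpha\le\tau\le1$. Then for every snapshot $w\in\W$ and
every $u\in\W$,
\[
\Exp[F(w_{k+1})\mid w_k=w]\le(1-\tau)F(u)+\tau F(w)
+\frac{(1-\tau)^2}{2hM}\|w-u\|^2 .
\]
\end{lemma}

\begin{lemma}[Weak Strong Convexity]\label{lem:growth}
Under Assumptions~\ref{a2} and~\ref{a3} there is a $\beta>0$ such that,
whenever $w\in\W$ and $u$ is a point of $\W^*$ nearest to $w$,
\begin{equation}\label{growth}
\|w-u\|^2\le\frac{2\beta}{\mu}\,[F(w)-F_*].
\end{equation}
If $q$ lies in the row space of $A$, then $\beta$ can be chosen to depend only
on $A$ and $C$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:epoch}}

Condition on $w_k=w$ and fix the comparison point
\[
x=(1-\tau)u+\tau w\in\W .
\]
Since $t_k$ is independent of the mini-batches, we may run all $M$ inner steps
and draw $t_k$ afterwards. Consider the step from $y=y_{k,t}$ to
$y^+=y_{k,t+1}$, and let $\Exp_S$ be the expectation over its mini-batch. Put
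\[
G=G_{k,t},\qquad\Delta=G-\nabla F(y),\qquad
\ell(z)=F(y)+\nabla F(y)^T(z-y).
\]
By convexity, $\ell\le F$.

\emph{The variance.} Let $\xi_i=\nabla f_i(y)-\nabla f_i(w)$ and
$\zeta_i=\xi_i-\frac1n\sum_j\xi_j$. Then $\Delta=\frac1b\sum_{i\in S}\zeta_i$.
As $\sum_i\zeta_i=0$, we have $\Exp_S\Delta=0$ and
$\sum_{i\ne j}\zeta_i^T\zeta_j=-\sum_i\|\zeta_i\|^2$. Hence
\begin{equation}\label{var}
\Exp_S\|\Delta\|^2
=\frac1{b^2}\Bigl(\frac bn-\frac{b(b-1)}{n(n-1)}\Bigr)\sum_i\|\zeta_i\|^2
\le\frac\alpha n\sum_i\|\xi_i\|^2
\overset{\eqref{smooth}}{\le}2L\alpha\,[F(w)-\ell(w)].
\end{equation}

\emph{The step.} By \eqref{proj} with $z=y-hG$,
\[
2hG^T(y^+-x)\le2(y-y^+)^T(y^+-x)=\|y-x\|^2-\|y^+-x\|^2-\|y^+-y\|^2 .
\]
Since $L\le1/h$ and $\ell(y^+)=\ell(x)+(G-\Delta)^T(y^+-x)$, it follows that
\begin{equation}\label{step}
F(y^+)\overset{\eqref{smooth}}{\le}\ell(y^+)+\frac{\|y^+-y\|^2}{2h}
\le\ell(x)+\Delta^T(x-y^+)+\frac{\|y-x\|^2-\|y^+-x\|^2}{2h}.
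\end{equation}
The point $\bar y=\proj_\W(y-h\nabla F(y))$ is within $h\|\Delta\|$ of $y^+$,
and neither $\bar y$ nor $x$ depends on $S$. Therefore
\begin{equation}\label{noise}
\Exp_S[\Delta^T(x-y^+)]=\Exp_S[\Delta^T(\bar y-y^+)]
\le h\Exp_S\|\Delta\|^2\overset{\eqref{var}}{\le}\tau\,[F(w)-\ell(w)].
\end{equation}

\emph{The cancellation.} Because $\ell$ is affine, the choice of $x$ gives
\begin{equation}\label{cancel}
\ell(x)+\tau\,[F(w)-\ell(w)]=(1-\tau)\ell(u)+\tau F(w).
\end{equation}
Combining \eqref{step}--\eqref{cancel} with $\ell(u)\le F(u)$, we obtain
\[
\Exp_S F(y^+)\le(1-\tau)F(u)+\tau F(w)
+\frac{\|y-x\|^2-\Exp_S\|y^+-x\|^2}{2h}.
\]
Take expectations and average over $t=0,\dots,M-1$. The left side becomes
$\Exp F(w_{k+1})$. The last term telescopes to at most $\|w-x\|^2/(2hM)$, and
$w-x=(1-\tau)(w-u)$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Let $B$ be the matrix $A$ with the row $q^T$ appended, and let $C_i$ be the
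$i$th row of $C$. For $I\subseteq[m]$ define the closed cones
\[
T_I=\{z:C_iz\le0\text{ for all }i\in I\},\qquad
K_I=\{v\in T_I:v^Tz\le0\text{ for all }z\in T_I\cap\ker B\}.
\]
If $v\in K_I$ and $Bv=0$, then taking $z=v$ gives $v=0$. Thus $\|Bv\|$ is
positive on the compact set of unit vectors in the finite union
$\bigcup_IK_I$. So there is a $\theta>0$, depending only on $B$ and $C$, with
\begin{equation}\label{cone}
\|v\|^2\le\theta^2\bigl(\|Av\|^2+(q^Tv)^2\bigr)
\qquad\text{for all }v\in\textstyle\bigcup_IK_I .
\end{equation}

Now let $v=w-u$ and $I=\{i:C_iu=c_i\}$. Then $v\in T_I$ because $w$ is
feasible. If $z\in T_I\cap\ker B$, then for small $\varepsilon>0$ the point
$u+\varepsilon z$ is feasible and has the same objective value as $u$. It is
therefore a minimizer, so $\|v-\varepsilon z\|^2\ge\|v\|^2$. Expanding and
letting $\varepsilon\to0$ gives $v^Tz\le0$. Hence $v\in K_I$, and \eqref{cone}
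applies.

Put $\delta=F(w)-F_*$. By Assumption~\ref{a2} and the optimality of $u$,
\[
\delta\ge\nabla F(u)^Tv+\tfrac\mu2\|Av\|^2,\qquad\nabla F(u)^Tv\ge0 .
\]
So $\|Av\|^2\le2\delta/\mu$ and $0\le\nabla F(u)^Tv\le\delta$. If $q=0$, then
\eqref{cone} gives \eqref{growth} with $\beta=\theta^2$, which depends only on
$A$ and $C$. The case $q=A^Ts$ reduces to this one on replacing $g(z)$ by
$g(z)+s^Tz$.

For general $q$, let $R$ and $\Gamma$ be the maxima of $F-F_*$ and
$\|\nabla g(A\,\cdot)\|$ on the compact set $\W$. Since
$q^Tv=\nabla F(u)^Tv-\nabla g(Au)^TAv$,
\[
(q^Tv)^2\le2\delta^2+2\Gamma^2\|Av\|^2\le(\mu R+2\Gamma^2)\,\frac{2\delta}\mu .
\]
Now \eqref{cone} gives \eqref{growth} with
$\beta=\theta^2(1+\mu R+2\Gamma^2)$. \qed

\subsection{Proof of Theorem~\ref{main}}

Apply Lemma~\ref{lem:epoch} with $u$ a minimizer nearest to $w_k$, and use
Lemma~\ref{lem:growth}. This gives
\[
\Exp[F(w_{k+1})-F_*\mid w_k]\le\rho_\tau\,[F(w_k)-F_*],
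\]
and (i) follows by induction. For (ii), take $\tau=2hL\alpha$ and note that
\[
\rho_\tau\le2hL\alpha+\frac\beta{\mu hM}
\le\frac1{1-4hL\alpha}\Bigl(4hL\alpha\,\frac{M+1}M+\frac\beta{\mu hM}\Bigr)
=\rho .
\]
The assertions about $\beta$ follow from Lemma~\ref{lem:growth}, since $\beta$
entered only through \eqref{growth}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\sigma=\frac12\min\{1,\mu hM/\beta\}$ and $\tau=1-\sigma$. Then
$2hL\alpha\le\frac12\le\tau\le1$, so \eqref{newrate} applies with
$\rho_\tau=1-\sigma+\sigma^2\beta/(\mu hM)\le1-\sigma/2$. \qed

\end{document}
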